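# Linearly many second-order cones suffice for smooth, positively curved semialgebraic convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the second-order cone constraints in an exact formulation of a convex set, leaving the linear constraints, the auxiliary variables and the dimensions of the cones unrestricted. We show that every compact convex semialgebraic set in $\mathbf R^n$ with a smooth boundary of positive curvature has a formulation with $2n+5$ cones, whatever its degree. Some of these sets need $n+1$ cones. Without the curvature assumption there is no bound, even in the plane. The construction controls the number of cones only, and the formulations can be very large in other respects.

## 1 Introduction

This paper studies exact formulations of a convex set $K\subset\mathbf R^n$ of the form

$$K=\{Lu:\ Hu=g,\ \ Eu\ge 0,\ \ D_iu\in\mathcal Q^{p_i},\ i=1,\dots,k\},\tag{1}$$

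where $\mathcal Q^p=\{(z_0,\bar z)\in\mathbf R^p: z_0\ge\|\bar z\|\}$ and the matrices are real and of any size. We write $\kappa(K)$ for the least possible $k$.

This way of counting comes from Erdoğan and Iyengar [3]. They solve second-order cone programs (SOCPs) with $k=1$ by treating the linear inequalities with an active set method and the cone in closed form. Their main example is a linear program (LP) whose cost vector lies in an ellipsoid, which may itself be a delta-method approximation of a more complicated region. This raises the question of how many cones the exact region would require.

Earlier work concerns the existence and the total size of formulations. Helton and Nie [7] constructed semidefinite formulations for compact convex sets with nonsingular, positively curved boundary. Netzer and Sanyal [9] applied their method to smooth hyperbolicity cones. Scheiderer proved that $\kappa(K)$ is finite for closed convex semialgebraic sets in the plane [11], and in any dimension under Assumption 1 below [12]. Some assumption is needed, since the cone of $3\times3$ positive semidefinite matrices has no formulation (1) [4]. Moreover, the total size of a formulation must grow with the degree of the boundary [5].

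We show that the number of cones need not grow with the degree. To our knowledge, no bound in terms of $n$ alone was known, even for $n=2$.

**Assumption 1** *The set $K\subset\mathbf R^n$, $n\ge2$, is compact, convex and semialgebraic, with non-empty interior. Its boundary is a $C^\infty$ hypersurface whose second fundamental form is everywhere positive definite.*

**Theorem 1** *Under Assumption 1, $\kappa(K)\le 2n+5$. If, in addition, some polynomial vanishes on $\partial K$ and has non-zero gradient everywhere on $\partial K$, then $\kappa(K)\le 2n+3$.*

The linear growth is unavoidable, and the curvature assumption cannot be dropped.

**Theorem 2**

*(a) Let $K\subset\mathbf R^n$, $n\ge 2$, be a convex body. Suppose that a non-empty open part of $\partial K$ lies on a nonsingular complex projective hypersurface of degree $d\ge 2^n+n$. Then $\kappa(K)\ge n+1$.*

*(b) For even $p\ge2$, the set $\{x\in\mathbf R^2: x_1^p+x_2^2\le1\}$ has $\kappa\ge\log_2p$.*

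Sets satisfying both Assumption 1 and the hypothesis of (a) exist (Remark 1). The worst case under Assumption 1 therefore lies between $n+1$ and $2n+5$; we do not close this gap. The construction uses a fine grid in $\mathbf R^n$, and we make no claim about its computational efficiency.

Section 2 restates the problem in terms of kernels, and Section 3 contains the main construction. Section 4 proves Theorem 1 and treats robust LPs and sets with many constraints. Section 5 proves Theorem 2.

## 2 Formulation in terms of kernels

A *kernel* is a real function $s(x,y)$ on a product $X\times Y$. A *$k$-factorization* of $s$ is an identity $s(x,y)=a(x)^Tb(y)$, where $a$ and $b$ take values in a product $\mathcal K$ of $k$ second-order cones and a non-negative orthant. The maps $a$ and $b$ need not be continuous. A kernel with a $0$-factorization is called *polyhedral*. We use the following rules freely.

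(i) Multiplying by $\alpha(x)\beta(y)$, with $\alpha,\beta\ge0$, does not increase $k$.

(ii) When kernels are added, the values of $k$ add.

(iii) If $X$ and $Y$ have finite covers and $s$ is polyhedral on every product of two pieces, then $s$ is polyhedral.

For a vector-valued map $\Phi$, write $\Delta\Phi=\Phi(x)-\Phi(y)$. Let $R=\operatorname{diag}(1,-I)$. The kernel $\|\Delta\Phi\|^2$ has the $1$-factorization

$$a=(1+\|\Phi\|^2,\ 1-\|\Phi\|^2,\ 2\Phi),\qquad b=\tfrac12Ra.$$

The next lemma is one direction of the factorization theorem of Yannakakis [13] and Gouveia, Parrilo and Thomas [6].

**Lemma 1** *Let $K=\operatorname{conv}X=\{x:\ell_y(x)\ge0\text{ for all }y\in Y\}$, where each $\ell_y$ is affine. If $\ell_y(x)$ has a $k$-factorization on $X\times Y$, then $\kappa(K)\le k$.*

**Proof:** Consider the set of $x$ for which some $u\in\mathcal K$ satisfies $\ell_y(x)=u^Tb(y)$ for all $y$. These equations are affine in $(x,u)$, so finitely many of them suffice. The set is convex and contains $X$. It is contained in $K$ because $\mathcal K$ is self-dual. ■

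**Lemma 2** *Let $X,Y$ be compact, and let $u:X\to\mathbf R^p$ and $v:Y\to\mathbf R^p$ be continuous. If $u(x)^Tv(y)>0$ on $X\times Y$, then this kernel is polyhedral.*

**Proof:** Cover $u(X)$ by finitely many cubes that meet it. If the cubes are small enough, all their vertices $u_j$ satisfy $u_j^Tv(y)\ge0$ on $Y$. Now write $u(x)=\sum_j\alpha_j(x)u_j$ with $\alpha_j\ge0$. ■

## 3 Factoring a polynomial kernel

This section proves the following result.

**Proposition 1** *Let $X\subset\mathbf R^n$ be compact, and let $s(x,y)=(x-y)^TS(x,y)(x-y)$, where $S$ is a symmetric matrix with polynomial entries. Suppose that $S(x,x)$ is positive definite on $X$ and that $s(x,y)>0$ for distinct $x,y\in X$. Then $s$ has a $(2n+3)$-factorization on $X\times X$.*

We first show that a squared distance absorbs small polynomial perturbations of any degree, using a fixed number of cones. After a correction, $s$ is such a perturbation on every small cube. Periodic coordinates allow all the cubes to share the same cones, and the error between different cubes turns out to be polyhedral.

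### 3.1 An absorption identity

Let $z$ be a bounded continuous map into $\mathbf R^m$. Fix a simplex in $\mathbf R^{m+1}$ that contains all the points $(z(x),\|z(x)\|^2)$, and let $r_1(x),\dots,r_{m+2}(x)$ be their barycentric coordinates. Call a kernel *admissible* if it has the form

$$w(y)\|\Delta z\|^2+\sum_{i=1}^{m+2}r_i(x)\|\Delta\Phi_i\|^2,$$

where $w\ge0$ and the finite-dimensional maps $\Phi_i$ are continuous. An admissible kernel has an $(m+3)$-factorization.

The admissible kernels form a convex cone, since we can add the functions $w$ and concatenate the maps $\Phi_i$. If $M(\lambda,\tau)$ is an affine symmetric matrix function that is positive semidefinite on the simplex, then

$$\Delta\Phi^TM\big(z(x),\|z(x)\|^2\big)\,\Delta\Phi\quad\text{is admissible for every continuous }\Phi.\tag{2}$$

To see this, take $\Phi_i=M_i^{1/2}\Phi$, where $M_i$ is the value of $M$ at the $i$-th vertex.

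**Lemma 3** *For every polynomial map $\Pi$ on $\mathbf R^m$, the kernel $\|\Delta z\|^2-\mu\|\Delta(\Pi\circ z)\|^2$ is admissible for all sufficiently small $\mu>0$. The threshold depends only on $\Pi$ and the simplex.*

**Proof:** Let $D=\deg\Pi$. For $a>0$, put

$$V=(1,\ az,\ a^2z^{\otimes2},\dots,a^Dz^{\otimes D}),\qquad W=z\otimes V.$$

The entries of $V$ after the first are $a$ times distinct entries of $W$. Hence $\Delta V=aJ\,\Delta W$ for a constant matrix $J$ with $\|J\|\le1$. Define an affine symmetric matrix function $M$ by

$$\omega^TM(\lambda,\tau)\omega=\|\omega\|^2-2a\,\omega^T(\lambda\otimes J\omega)+a^2\tau\|J\omega\|^2.$$

Its eigenvalues are at least $1-2a\|\lambda\|-a^2|\tau|$. Fix $a$ so that they are at least $\frac12$ on the simplex. At $(\lambda,\tau)=(z(x),\|z(x)\|^2)$ we have

$$\Delta W^TM\,\Delta W=\|\Delta W-z(x)\otimes\Delta V\|^2=\|\Delta z\otimes V(y)\|^2=\|V(y)\|^2\|\Delta z\|^2.$$

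Let $c$ be an upper bound for $\|V\|^2$. By (2), the kernel

$$c\|\Delta z\|^2-\tfrac12\|\Delta W\|^2=\big(c-\|V(y)\|^2\big)\|\Delta z\|^2+\Delta W^T\big(M-\tfrac12I\big)\Delta W$$

is admissible. Finally, $\Delta(\Pi\circ z)=G\,\Delta W$ for a constant matrix $G$. Add $\Delta W^T(\frac12I-c\mu G^TG)\Delta W$, which is admissible for small $\mu$, and divide by $c$. ■

### 3.2 Periodic coordinates

Let $\zeta:\mathbf R\to\mathbf R^2$ travel counterclockwise at unit speed around the boundary of $[-\frac12,\frac12]^2$, reaching the corners at integer times. It has period $4$. For the rest of Section 3, we take

$$z(x)=(\zeta(x_1),\dots,\zeta(x_n))\in\mathbf R^{2n}$$

and fix a simplex that depends only on $n$. Admissible kernels then have $(2n+3)$-factorizations, and $\|\Delta z\|^2\le2n$.

We need two identities for scalars $x,y$. Let $e_i$ be the velocity of $\zeta$ on $(i,i+1)$, and let $h_i$ be the length of the part of this interval that lies between $x$ and $y$. Write $u\times v=u_1v_2-u_2v_1$. Then

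$$(x-y)^2-\|\Delta\zeta\|^2=2\sum_{i<i'}h_ih_{i'}\,(1-e_i^Te_{i'}),\tag{3}$$

$$\rho(x,y):=x-y-2\big(\zeta(x)+\zeta(y)\big)\times\zeta(x)=\pm2\sum_{i<i'}h_ih_{i'}\;e_i\times e_{i'},\tag{4}$$

where the sign is that of $x-y$. For $x>y$, identity (3) follows from $x-y=\sum h_i$ and $\Delta\zeta=\sum h_ie_i$. For (4), integrate $\zeta\times\zeta'=\frac12$ from $y$ to $x$, after writing $\zeta(t)=\zeta(y)+(\zeta(t)-\zeta(y))$. The case $x<y$ follows because (3) is symmetric and $\rho$ is antisymmetric.

A *cell* is a cube $i+[0,1]^n$ with $i\in\mathbf Z^n$. Two cells are *near* if $\|i-i'\|_\infty\le2$, and *far* otherwise. Given a finite family of cells with union $\Omega$, a *near pair* is a point of $C\times C'$, where $C$ and $C'$ are near cells of the family.

**Lemma 4** *For each $D\ge1$ there is $\theta_D>0$, depending only on $D$ and $n$, with the following property. Let $P_0,\dots,P_{2n}$ be symmetric kernels on $\Omega\times\Omega$ that vanish on the diagonal. Suppose that on each product of two cells they are polynomials of degree at most $D$ in each variable, and that $|P_l|\le\theta_D$ on near pairs. Then there is an admissible kernel $\Gamma$ such that*

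$$\Gamma=\|\Delta z\|^2+P_0+\sum_{l=1}^{2n}z_l(x)P_l\ \text{ on near pairs},\qquad \Gamma\le\|\Delta z\|^2+1\ \text{ on }\Omega\times\Omega.$$

**Proof:** For each node $p\in D^{-1}\mathbf Z^n$, let $\varphi_p$ be the tensor-product Lagrange basis function. It is continuous, has degree at most $D$ in each variable on each cell, and equals $1$ at $p$ and $0$ at the other nodes. It vanishes on every cell that does not contain $p$. Put $\varphi=(\varphi_p)_{p\in\Omega}$. Then $\|\Delta\varphi\|^2\le c$, where $c$ depends only on $D$ and $n$.

Let $\bar\varphi$ be the finite vector of periodizations $\sum_{i\in\mathbf Z^n}\varphi_{p+4i}$, with one entry for each node modulo $4\mathbf Z^n$. The nodes of two near cells differ by at most $3$ in each coordinate, so distinct ones are incongruent. Therefore $\|\Delta\bar\varphi\|=\|\Delta\varphi\|$ on near pairs.

A continuous function on the boundary of a square that is polynomial on each side extends to a polynomial. Indeed, we can add the two linear interpolants between opposite sides and subtract the bilinear interpolant of the corners. Each entry of $\bar\varphi$ is a product of $n$ such functions of the $\zeta(x_j)$, so $\bar\varphi=\Pi\circ z$ for a polynomial map $\Pi$. By Lemma 3, we can fix $\mu\in(0,\frac1{2c}]$, independent of $\Omega$, such that $\|\Delta z\|^2-\mu\|\Delta\bar\varphi\|^2$ is admissible.

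Let $\mathbf P_l$ be the symmetric matrix whose $(p,q)$ entry is $P_l(p,q)$ for near pairs of nodes, and $0$ otherwise. By interpolation, $\varphi(x)^T\mathbf P_l\varphi(y)=P_l(x,y)$ on near pairs. In particular this expression vanishes when $x=y$, so

$$\Delta\varphi^T\mathbf P_l\,\Delta\varphi=-2P_l\quad\text{on near pairs}.$$

Each row of $\mathbf P_l$ has at most $(6D+1)^n$ non-zero entries, which gives $\|\mathbf P_l\|\le(6D+1)^n\theta_D$. Choose $\theta_D$ so that the eigenvalues of

$$M(\lambda)=\mu I-\tfrac12\Big(\mathbf P_0+\sum_{l=1}^{2n}\lambda_l\mathbf P_l\Big)$$

lie in $[0,2\mu]$ throughout the simplex. By (2), the kernel

$$\Gamma=\big(\|\Delta z\|^2-\mu\|\Delta\bar\varphi\|^2\big)+\Delta\varphi^TM(z(x))\,\Delta\varphi$$

is admissible. It has both required properties. ■

### 3.3 Flattening the kernel

By compactness, $s/\|x-y\|^2$ has a positive lower bound off the diagonal of $X\times X$. After multiplying $s$ by a constant, we may assume that $s\ge2\|x-y\|^2$ on $X\times X$ and that $G(x)=S(x,x)-I$ is positive semidefinite on $X$. The next step uses the spirals of Nash [8].

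**Lemma 5** *For every $\eta>0$ there are a polynomial map $\Psi$ and a symmetric polynomial matrix $T$ such that*

$$s-\|\Delta\Psi\|^2=(x-y)^T\big(I+T(x,y)\big)(x-y),$$

*and, for all $x,y\in X$,*

$$\|T(x,x)\|\le\eta,\qquad s-\|\Delta\Psi\|^2\ge(1-\eta)\|x-y\|^2.\tag{5}$$

**Proof:** For a polynomial map $\Psi$, we have $\Delta\Psi=J(x,y)(x-y)$, where $J$ is polynomial and $J(x,x)$ is the Jacobian $\Psi'(x)$. Take $T=S-I-J^TJ$. The first bound in (5) then reads $\|G-\Psi'^T\Psi'\|\le\eta$. It suffices to obtain both bounds for a smooth $\Psi$, with $3\eta/4$ in place of $\eta$. We can then approximate $\Psi$ by a polynomial map in the $C^1$ norm on a ball containing $X$.

Choose finitely many points $x_\alpha\in X$ and smooth, compactly supported functions $\chi_\alpha\ge0$ such that, on $X$,

$$\sum_\alpha\chi_\alpha^2=1,\qquad\Big\|\sum_\alpha\chi_\alpha(x)^2G(x_\alpha)-G(x)\Big\|\le\eta/4.$$

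Write $G(x_\alpha)=\sum_{j=1}^n\xi_{\alpha j}\xi_{\alpha j}^T$. Let $\Psi$ consist of the pairs

$$\nu^{-1}\chi_\alpha(x)\big(\cos\nu\xi_{\alpha j}^Tx,\ \sin\nu\xi_{\alpha j}^Tx\big).$$

Then $\Psi'^T\Psi'=\sum_\alpha\chi_\alpha^2G(x_\alpha)+O(\nu^{-2})$, which gives the first bound for large $\nu$. For $x,y\in X$,

$$\begin{aligned}\|\Delta\Psi\|^2&=\nu^{-2}\s\sum_{\alpha,j}\Big[(\Delta\chi_\alpha)^2+4\chi_\alpha(x)\chi_\alpha(y)\sin^2\tfrac{\nu\xi_{\alpha j}^T(x-y)}2\Big]\\&\le\tfrac12(x-y)^T\big(G(x)+G(y)\big)(x-y)+\big(\eta/4+O(\nu^{-2})\big)\|x-y\|^2.\end{aligned}$$

There is $\delta>0$, independent of $\nu$, such that $\|S(x,y)-I-\frac12(G(x)+G(y))\|\le\eta/4$ whenever $x,y\in X$ and $\|x-y\|\le\delta$. This proves the second bound for such pairs. For the remaining pairs, use $s\ge2\|x-y\|^2$ together with $\|\Delta\Psi\|^2\le4n/\nu^2\le\delta^2$. ■

### 3.4 Proof of Proposition 1

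Fix a positive $\eta<\min\{1/(2n+2),\ \theta_3/(18n)\}$ and apply Lemma 5. Splitting $T$ into parts that are even and odd under the exchange of $x$ and $y$, we can write

$$T=T_0+\sum_{j=1}^n(x_j-y_j)T_j,$$

where the polynomial matrices $T_0,\dots,T_n$ are all invariant under this exchange.

For small $\varepsilon>0$, put $s_\varepsilon(x,y)=\varepsilon^{-2}s(\varepsilon x,\varepsilon y)$ and $\Psi_\varepsilon(x)=\varepsilon^{-1}\Psi(\varepsilon x)$. It suffices to factor $s_\varepsilon$ on $X_\varepsilon=\varepsilon^{-1}X$. Let $\Omega$ be the union of the cells that meet $X_\varepsilon$. We have

$$s_\varepsilon-\|\Delta\Psi_\varepsilon\|^2=\|x-y\|^2+A_0+\sum_{j=1}^n(x_j-y_j)A_j,\tag{6}$$

where

$$A_0=(x-y)^TT_0(\varepsilon x,\varepsilon y)(x-y),\qquad A_j=\varepsilon\,(x-y)^TT_j(\varepsilon x,\varepsilon y)(x-y).$$

These kernels are symmetric and vanish on the diagonal. All estimates $O(\varepsilon)$ below are uniform over near pairs, on which $\|x-y\|^2\le9n$.

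The degree of $T$ depends on $\eta$, so we isolate the part of size $\eta$ in a kernel of fixed degree. Let $\hat T$ be the cellwise multilinear interpolant of $x\mapsto T(\varepsilon x,\varepsilon x)$ at the integer points, and put

$$P'=\tfrac12(x-y)^T\big(\hat T(x)+\hat T(y)\big)(x-y),\qquad P_0=A_0-P'.$$

The kernel $P'$ has degree at most $3$ in each variable. For small $\varepsilon$, it satisfies $|P'|\le9n\eta+O(\varepsilon)\le\theta_3/2$ on near pairs. Also, $P_0=O(\varepsilon)$.

By the definition of $\rho$ in (4),

$$\sum_{j=1}^n(x_j-y_j)A_j=\sum_{l=1}^{2n}z_l(x)P_l+\sum_{j=1}^n\rho(x_j,y_j)A_j,\tag{7}$$

where each $P_l$ is $\pm2A_j$ times a coordinate of $\zeta(x_j)+\zeta(y_j)$. Thus $P_0,\dots,P_{2n}$ are symmetric, vanish on the diagonal and are $O(\varepsilon)$. Their degrees have a bound $D$ that is independent of $\varepsilon$.

Now fix $\varepsilon$ sufficiently small. Apply Lemma 4 with degree $3$ to $(2P',0,\dots,0)$, and with degree $D$ to $(2P_0,\dots,2P_{2n})$. Let $\Gamma$ be the average of the two resulting kernels. Then $\Gamma+\|\Delta\Psi_\varepsilon\|^2$ is admissible, so it remains to show that

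$$N=s_\varepsilon-\|\Delta\Psi_\varepsilon\|^2-\Gamma$$

is polyhedral on $(C\cap X_\varepsilon)\times(C'\cap X_\varepsilon)$ for all cells $C,C'$. There are two cases.

(i) *The cells are far.* For some $j$ we have $|x_j-y_j|\ge2$. Since $\zeta$ is $1$-Lipschitz and $\|\Delta\zeta\|^2\le2$, it follows that $\|x-y\|^2\ge\|\Delta z\|^2+2$. By (5) and Lemma 4,

$$N\ge(1-\eta)\big(\|\Delta z\|^2+2\big)-\|\Delta z\|^2-1\ge1-\eta(2n+2)>0.$$

The kernel $N$ is a finite sum of products of a continuous function of $x$ and a continuous function of $y$, so Lemma 2 applies.

(ii) *The cells are near.* By (6), (7) and Lemma 4,

$$N=\sum_{j=1}^n\Big[(x_j-y_j)^2-\|\zeta(x_j)-\zeta(y_j)\|^2+\rho(x_j,y_j)A_j\Big].$$

The $j$-th term is zero if $C$ and $C'$ have the same $j$-th index. Otherwise at most three consecutive $h_i$ are non-zero, and by (3) and (4) the term equals

$$2(1\pm A_j)\sum_ih_ih_{i+1}+4\sum_ih_ih_{i+2}.$$

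The sign is constant on $C\times C'$. There, each $h_i$ is a non-negative function of $x_j$ alone or of $y_j$ alone. Since $A_j=O(\varepsilon)$, the polynomial $1\pm A_j$ is positive on $C\times C'$, and hence polyhedral by Lemma 2. Therefore $N$ is polyhedral. ■

## 4 Recovering a formulation

For a smooth function $f$, let $B_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$.

**Lemma 6** *Let $f$ be smooth near a compact set $X\subset\mathbf R^n$. Suppose that $\nabla^2f$ is positive definite on $X$ and that $B_f(x,y)>0$ for distinct $x,y\in X$.*

*(a) If $f$ is a rational function whose denominator has no zero on $X$, then $B_f$ has a $(2n+3)$-factorization on $X\times X$.*

*(b) Suppose that $f(x)=F_0(x,\vartheta(x))$ and $P(x,\vartheta(x))=0$ near $X$, where $\vartheta$ is a smooth scalar function, $P(x,t)$ is a polynomial and $F_0$ is rational. Suppose also that neither $\partial_tP$ nor the denominator of $F_0$ vanishes on the graph of $\vartheta$ over $X$. Then $B_f$ has a $(2n+5)$-factorization on $X\times X$.*

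**Proof:** (a) Write $f=g/h$ with $h>0$ on $X$. The polynomial $h(x)h(y)^2B_f(x,y)$ vanishes to second order on the diagonal. By Taylor expansion it has the form in Proposition 1, with $S(x,x)=\frac12h(x)^3\nabla^2f(x)$. Factor it and divide by $h(x)h(y)^2$.

(b) Put $F=F_0-P\,\partial_tF_0/\partial_tP+cP^2$. On the graph, $F=f$ and $\partial_tF=0$, so $\nabla F=(\nabla f,0)$. Hence $B_F$ restricts to $B_f$ on the graph, and $\nabla^2F$ restricts to $\nabla^2f$ on its tangent spaces. The term $cP^2$ contributes $2c\nabla P\nabla P^T$ to the Hessian, and $\nabla P$ is a non-zero normal to the graph. For large $c$, the Hessian of $F$ is therefore positive definite on the graph over $X$. Now apply (a) in $\mathbf R^{n+1}$. ■

One extra variable is enough for smooth semialgebraic functions.

**Lemma 7** *Let $f$ be a $C^\infty$ semialgebraic function on a connected open semialgebraic set $U\subset\mathbf R^n$, and let $X\subset U$ be compact. Then there are $\vartheta$, $P$ and $F_0$ as in Lemma 6(b).*

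The proof is commutative algebra and is given in Appendix A.

**Proof of Theorem 1:** Translate $K$ so that $0$ is an interior point, and let $f$ be the gauge of $K$ minus $1$. This function is smooth and semialgebraic on $\mathbf R^n\setminus\{0\}$. For the second assertion, let $f$ instead be the given polynomial, with the sign that makes its gradient point outward.

In both cases $f=0$ and $\nabla f\ne0$ on $X=\partial K$, and $\nabla^2f$ is positive definite on the tangent spaces. After replacing $f$ by $f+cf^2$ with $c$ large, the whole Hessian is positive definite on $X$.

The functions $\ell_y(x)=\nabla f(y)^T(y-x)$, $y\in X$, describe $K$. On $X\times X$ we have $\ell_y(x)=B_f(x,y)$, which is positive for $x\ne y$ because $K$ is strictly convex. Lemmas 6, 7 and 1 complete the proof. ■

The first consequence concerns the robust LPs of [3].

**Corollary 1** *Let $K\subset\mathbf R^n$ satisfy Assumption 1, and let $\mathcal U=\{c_0+G^Tx:x\in K\}$. Then*

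$$\min\Big\{\max_{c\in\mathcal U}c^T\xi:\ A\xi=b,\ \xi\ge0\Big\}$$

*has an exact SOCP formulation with at most $2n+5$ cones, whatever the size of the LP.*

**Proof:** Let $a$ and $\mathcal K$ come from the factorization just constructed. A number $t$ bounds the inner maximum exactly when the affine function $x\mapsto t-c_0^T\xi-x^TG\xi$ is non-negative on $K$. Every such function equals $\beta_0+\beta_1\ell_y$ for some $y\in\partial K$ and $\beta_0,\beta_1\ge0$. So the condition holds exactly when the function equals $\beta_0+a(x)^Tu$ on $\partial K$, for some $\beta_0\ge0$ and $u\in\mathcal K$. These equations are linear in $(t,\xi,\beta_0,u)$. ■

The bound can also be made independent of the number of constraints.

**Corollary 2** *Let $f_1,\dots,f_m$ be polynomials on $\mathbf R^n$ whose Hessians are everywhere positive definite. Suppose that $K=\{x:f_l(x)\le0\text{ for all }l\}$ is compact and has a strictly feasible point, and that at most $q$ constraints are active at any point of $K$. Then $\kappa(K)\le nq(2n+5)$. In particular, $\kappa(K)=O(n^3)$ if the active gradients are always linearly independent.*

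**Proof:** Let $F_l=\{y\in K:f_l(y)=0\}$. The inequalities $\nabla f_l(y)^T(y-x)\ge0$, for $y\in F_l$, describe $K$. They are strict for $x\in K\setminus\{y\}$.

Since $\partial K$ is an $(n-1)$-sphere, it has arbitrarily fine finite closed covers that split into $n$ families of pairwise disjoint sets. Choose such a cover in which each set meets at most $q$ of the $F_l$. The inequalities then fall into at most $nq$ groups. Each group is indexed by a union $Y$ of disjoint compact sets $Y_\alpha\subset F_{l(\alpha)}$, $\alpha=1,2,\dots$. It suffices to factor each group with $2n+5$ cones.

Define $f=f_{l(\alpha)}$ near $Y_\alpha$, and put $\ell_y(x)=\nabla f(y)^T(y-x)$. Let $X$ be a union of small disjoint compact neighborhoods of the $Y_\alpha$. Then $B_f>0$ off the diagonal of $X\times X$. Within one neighborhood this follows from strict convexity. Between two neighborhoods it follows by continuity, because $B_f(x,y)=\ell_y(x)$ on $Y\times Y$.

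Lemma 6(b) applies with $\vartheta=\alpha$ near $Y_\alpha$, with $P=\prod_\alpha(t-\alpha)$, and with $F_0$ obtained by interpolation in $t$. On $(K\cap X)\times Y$ we have $\ell_y(x)=B_f(x,y)-f(x)$, where $-f(x)\ge0$. On $\overline{K\setminus X}\times Y$ the kernel is polyhedral by Lemma 2. Adding the pieces and applying Lemma 1 proves the claim. ■

## 5 Lower bounds

We start from the converse direction of the factorization theorem [6].

**Lemma 8** *Suppose that $\kappa(K)\le k$. Let $\ell_y$ be a semialgebraic family of affine functions, indexed by a semialgebraic subset of $\partial K$, with $\ell_y\ge0$ on $K$ and $\ell_y(y)=0$. Then this subset has a finite semialgebraic partition such that, on each part $U$,*

$$\ell_y(x)=\sum_{i=1}^{k'}r_i(y)\,a_i(x)^TR\,a_i(y),\qquad x,y\in U.\tag{8}$$

*Here $k'\le k$, the $r_i$ are positive, the $a_i$ are non-zero boundary vectors of second-order cones, and all these functions are semialgebraic.*

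**Proof:** Write $K$ as a linear image of an affine section of a product $\mathcal K$ of $k$ second-order cones and an orthant. Replace $\mathcal K$ by the smallest face that contains the section. This face is again such a product, with at most $k$ cones, and the section meets its relative interior.

Choose a preimage $a(x)$ for each $x\in K$. Strong duality gives $b(y)\in\mathcal K$ with $\ell_y(x)=a(x)^Tb(y)$. Both choices can be made semialgebraically. Partition the points according to which blocks of $a$ and $b$ vanish.

Since $\ell_y(y)=0$, corresponding blocks of $a(y)$ and $b(y)$ are orthogonal. If both are non-zero, they lie on the boundary of a second-order cone and satisfy $b_i=r_iRa_i$ with $r_i>0$. The other blocks contribute nothing on $U\times U$. ■

### 5.1 Proof of Theorem 2(a)

The *gonality* of an irreducible complex curve is the least degree of a dominant rational map from it to $\mathbf P^1$. It is at most the degree of the curve, and it does not increase under dominant maps of curves. We use the following result [1, Theorem A]: *if $\mathcal X\subset\mathbf P^n$ is a nonsingular hypersurface of degree $d\ge n+1$, and its general point lies on a curve in $\mathcal X$ of gonality at most $c$, then $c\ge d-n+1$.*

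Let $\mathcal X$ be the hypersurface in the theorem, and suppose that $\kappa(K)\le n$. By Lemma 8, identity (8) holds with $k\le n$ terms and non-zero $\ell_y$ on an open piece $U\subset\mathcal X$ of $\partial K$. The set $U$ is Zariski dense in $\mathcal X$.

Let $V$ be the complex span of the vectors $v(x)=((1,x),a_1(x),\dots,a_k(x))$, $x\in U$. The projection $\pi:V\to\mathbf C^{n+1}$ onto the first block is surjective. Let $B_i$ be the symmetric bilinear form on $V$ given by $R$ on the block $a_i$, and put $B_\lambda=\sum_i\lambda_iB_i$. Regarding $\ell_y$ as a linear form on $\mathbf C^{n+1}$, we can restate (8) as

$$B_{r(y)}(v(y),\cdot)=\ell_y\circ\pi\ne0.$$

Hence all the points $(r(y),v(y))$ lie in the quasi-projective variety

$$Z=\big\{(\lambda,v)\in\mathbf P^{k-1}\times\mathbf P(V):\ B_i(v,v)=0\ \forall i,\ \ B_\lambda(v,\ker\pi)=0,\ \ B_\lambda(v,\cdot)\ne0,\ \ \pi v\ne0\big\}.$$

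We claim that the image of $Z$ under $(\lambda,v)\mapsto\pi v\in\mathbf P^n$ has dimension at most $n-1$. At each point of $Z$, we have $B_\lambda(v,\cdot)=\ell\circ\pi$ for some $\ell\ne0$, and $\ell(\pi v)=0$. Differentiating $B_i(v,v)=0$ along an arc in $Z$ gives $\ell(\pi\dot v)=0$. The differential is therefore never onto, and the claim follows from Sard's theorem.

Since the image contains $U$, some irreducible component $Z_0$ of $Z$ maps dominantly to $\mathcal X$. Let $\Lambda\subset\mathbf P^{k-1}$ and $\mathcal Y\subset\Lambda\times\mathcal X$ be the closures of the images of $Z_0$.

Each fiber of $Z$ over $\mathbf P^{k-1}$ is open in the intersection of a linear space with $k$ quadrics. By Bézout's inequality, its components have total degree at most $2^k$. For general $\lambda\in\Lambda$, the components of the fiber of $Z_0$ are among these, because $Z_0$ meets the other components of $Z$ in a set of smaller dimension. Linear projection does not increase degree. Thus the general fiber of $\mathcal Y\to\Lambda$ has degree at most $2^k$. There are two cases.

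(i) *The general fiber has positive dimension.* Cutting with hyperplanes, we find a curve of degree at most $2^k$ through a general point of $\mathcal X$.

(ii) *The general fiber is finite.* Then

$$n-1\le\dim\mathcal Y=\dim\Lambda\le k-1\le n-1.$$

So $\Lambda=\mathbf P^{n-1}$, and $\mathcal Y\to\mathcal X$ is generically finite. Preimages of lines give curves of gonality at most $2^k$ through general points of $\mathcal Y$. Their images are curves through general points of $\mathcal X$.

In both cases, [1] gives $d-n+1\le2^k\le2^n$. This contradicts $d\ge2^n+n$. ■

**Remark 1** *Let $d\ge2^n+n$ be even, and let $K_\varepsilon=\{x:\|x\|^2+\varepsilon\sum_jx_j^d\le1\}$. For all small $\varepsilon>0$, this set satisfies Assumption 1 and $n+1\le\kappa(K_\varepsilon)\le n+3$.*

Indeed, the defining polynomial is strongly convex, and its level hypersurface is nonsingular at infinity. Its finitely many complex critical values scale as $\varepsilon^{-2/(d-2)}$, so $1$ is not one of them when $\varepsilon$ is small. Thus Theorem 2(a) gives the lower bound.

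For the upper bound, split the kernel $B_f$ of this polynomial as in (6), and substitute $x_j-y_j=2x_j-(x_j+y_j)$. This gives

$$B_f=\|x-y\|^2+\varepsilon\Big(P_0+\sum_jx_jP_j\Big),$$

with fixed symmetric polynomials $P_j$ that vanish on the diagonal. Each $P_j$ is a quadratic form in $\Delta\Pi$, where $\Pi$ is a vector of monomials. Taking $z(x)=x$ on the unit ball, Lemma 3 and (2) show that $B_f$ is admissible for small $\varepsilon$.

### 5.2 Proof of Theorem 2(b)

Parametrize the boundary near $(0,-1)$ by $x_1=t>0$, and put $g(t)=2-2\sqrt{1-t^p}$. After scaling, the tangent inequality at $t'$ takes the value $B_g(t,t')$ at the point $t$. In (8), write each $a_i$ as a multiple of $(1,\Phi_i)$ with $\|\Phi_i\|=1$. For all small $t,t'>0$, we obtain

$$B_g(t,t')=\sum_{i=1}^{k}\alpha_i(t)\beta_i(t')\,\|\Phi_i(t)-\Phi_i(t')\|^2,$$

where $k\le\kappa$ and $\alpha_i,\beta_i>0$.

All these functions have Puiseux expansions at $0$. Discard the terms in which $\Phi_i$ is constant near $0$. In the others, $\Phi_i(t)-\Phi_i(0+)$ has leading order $t^{\gamma_i}$ with $\gamma_i>0$. Substitute $(\varepsilon t,\varepsilon)$ for $(t,t')$, divide by $\varepsilon^p$, and let $\varepsilon\to0$. The terms are non-negative, so none of them diverges. We obtain

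$$t^p-pt+p-1=\sum_ic_i\big(t^{m_i+\gamma_i}-2t^{m_i}+t^{m_i-\gamma_i}\big),\qquad t>0,$$

with at most $k$ terms and all $c_i>0$.

We now compare exponents, as in Reznick's theory of mediated sets [10]. An exponent $m_i\pm\gamma_i$ that is not one of the $m_j$ has a positive coefficient, so it equals $0$ or $p$. This applies to the smallest exponent, and hence $\gamma_i\le m_i$ for all $i$.

The coefficient of $t$ is negative, so some $m_i$ equals $1$. Start there and move repeatedly from $m_i$ to $m_i+\gamma_i$. Each move strictly increases the exponent, at most doubles it, and ends at $p$ or at another $m_j$. We therefore reach $p$ within $k$ moves, and so $p\le2^k$. ■

## A Proof of Lemma 7

The function $f$ is analytic and is algebraic over $\mathbf R(x)$ [2, §8.1]. Let $\mathcal B$ be the integral closure of $\mathbf R[x]$ in the field $\mathbf R(x)(f)$. Its elements are analytic on $U$, because rings of convergent power series are integrally closed.

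Let $\mathcal Y$ be the set of complex points of $\operatorname{Spec}\mathcal B$. The projection $\pi:\mathcal Y\to\mathbf C^n$ is finite, and hence proper. Evaluating the elements of $\mathcal B$ defines a continuous section $\sigma:U\to\mathcal Y$.

We first repeat the argument of Artin and Mazur [2, §8.4]. Let $\mathfrak m$ be the maximal ideal of a point $\sigma(x_0)$. Since $\mathcal B$ is normal, Zariski's theorem on analytic irreducibility shows that the completion of $\mathcal B_{\mathfrak m}$ is a domain. It has dimension $n$, and Taylor expansion maps it onto $\mathbf R[[x-x_0]]$. This map must therefore be an isomorphism. It follows that $\pi$ is a local isomorphism at $\sigma(x_0)$.

Moreover, $f$ lies in both the completion and the fraction field of $\mathcal B_{\mathfrak m}$, so $f\in\mathcal B_{\mathfrak m}$. Cover $X$ by the domains of finitely many representations $f=g_i/h_i$ with $g_i,h_i\in\mathcal B$. Then $f=g/h$, where $g=\sum g_ih_i$, and $h=\sum h_i^2$ is positive on $X$.

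Next we construct $\vartheta$. For $x_0\in X$, the Chinese remainder theorem gives $\vartheta_0\in\mathcal B$ that equals $0$ at $\sigma(x_0)$ and $1$ at the other points of $\pi^{-1}(x_0)$. The map $\pi$ is proper, and it is injective near $\sigma(x_0)$. Hence, for real $x$ near $x_0$, we have $|\vartheta_0|<\frac14$ at $\sigma(x)$ and $|\vartheta_0-1|<\frac14$ at the other points of $\pi^{-1}(x)$.

Combine finitely many such elements by a partition of unity on $X$, and approximate the weights uniformly by polynomials. Since $\pi^{-1}(X)$ is compact, this gives $\vartheta\in\mathcal B$ such that, for every $x\in X$,

$$|\vartheta|<\tfrac12\ \text{ at }\sigma(x),\qquad|\vartheta-1|<\tfrac12\ \text{ on }\pi^{-1}(x)\setminus\{\sigma(x)\}.$$

Let $P\in\mathbf R[x,t]$ be the characteristic polynomial of $\vartheta$ over $\mathbf R(x)$. The roots of $P(x,\cdot)$ are the values of $\vartheta$ on $\pi^{-1}(x)$, counted with the local degrees of $\pi$. So $\vartheta(x)$ is a simple root for every $x\in X$, that is, $\partial_tP(x,\vartheta(x))\ne0$.

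In particular, $P$ is not a proper power of the minimal polynomial, so $\vartheta$ generates the field. The classical trace formula for the dual basis of $1,\vartheta,\vartheta^2,\dots$ now gives

$$\partial_tP(x,\vartheta)\,\mathcal B\subset\mathbf R[x][\vartheta].$$

Thus $g\,\partial_tP=G(x,\vartheta)$ and $h\,\partial_tP=H(x,\vartheta)$ for some polynomials $G$ and $H$. The polynomial $H$ has no zero on the graph of $\vartheta$ over $X$, and $F_0=G/H$ has the required properties. ■
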